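# Exact continuous realization of discontinuous observers with Lipschitz inputs on compact sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exactness of sliding-mode observers under persistent unknown inputs is usually attributed to their discontinuous terms. We show that, on any compact set and for inputs with a known Lipschitz bound, the trajectories of every Filippov system are exactly the outputs of a suitably initialized differential equation with continuous right-hand side and continuous output map. The equation is time-invariant, and its order is linear in the number of states and inputs. Under these restrictions, every estimation task solved by a discontinuous observer is solved by a continuous one, whatever the structure of the plant. We also prove that continuity cannot be improved to local Lipschitz continuity.

## I. Introduction

Unknown inputs that do not vanish are a basic obstacle to exact state estimation. A linear observer removes their effect only under a matching condition [1]. Without it, high-gain and continuous homogeneous observers make the error input-to-state stable, but not zero [2], [3]. A related limitation is known for smooth finite-dimensional regulators [4].

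Discontinuous observers overcome this obstacle. The super-twisting differentiator [5] and the Generalized Super-Twisting Observer (GSTO) [2] converge in finite time for all unknown inputs below a known bound. Tafat, Moreno and Streif [6] extended the GSTO to nonlinearly interconnected systems. They also state a widely held conclusion: for such plants a continuous observer achieves at most input-to-state stability, so the discontinuity is necessary [6, Remark 2]. Familiar designs agree with this. Smoothing a relay only approximates the sliding motion [7], and the relay-free exact differentiator of [8] stores a window of past measurements.

This paper shows that, for bounded trajectories and Lipschitz inputs, the discontinuity can always be removed. We reproduce the entire solution set of an arbitrary Filippov system, including its sliding motions and its non-unique solutions, by a continuous equation of higher order. The reproduction is exact, unlike the approximation given by universal differential equations [9], [10].

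Several known ideas enter the proof. Cusped zigzags come from the wrinkled embeddings of Eliashberg and Mishachev [11], and the successive removal of a defect follows Nash [12]. We use Whitney's generic projections, the Baire method for embeddings [13], and Branicky's clocked pair of registers [14]. The negative result adapts Krener's maximal-rank argument [15].

Section II states the results and Section III proves the realization theorem. Section IV applies it to observers, and Section V concludes.

## II. Problem statement and main results

Consider a possibly discontinuous system

$$\dot\eta\in H(\eta,y),\qquad \eta\in\mathbb R^n,\quad y\in\mathbb R^m. \tag{1}$$

For an observer, $y$ collects the measured outputs and all other known signals. We look for a system

$$\dot z=\Phi(z,y),\qquad \eta=\psi(z),\qquad z\in\mathbb R^N, \tag{2}$$

with continuous $\Phi$ and $\psi$, which produces the same signals $\eta$.

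**Remark 1.** Solutions of (2) are continuously differentiable, while those of (1) generally are not. Hence $\psi$ cannot in general be smooth. Solutions of (2) need not be unique, and all of them must be accounted for.

We first show that Lipschitz dynamics cannot do this, whatever the output map.

**Proposition 1.** *Let $\Phi$ be locally Lipschitz and $m=1$. Fix $z(0)$ and $T>0$. Consider the inputs that vanish on $[0,T]$ and have a 1-Lipschitz derivative, and suppose that the solution exists on $[0,T+1]$ for each of them. Then two of these inputs give, at some $t\in(T,T+1)$, the same $(z(t),y(t))$ and different $\dot y(t)$.*

*Proof.* Put $v=\dot y$ and $X=(z,y)$. A *family* is a set of such signals $v$ on $[0,t_0]$, with $T<t_0<T+1$ and a common final value $v_0$, parametrized affinely by a finite-dimensional convex body. Its endpoint map $E$, with value $X(t_0)$, is Lipschitz.

Let $r$ be the largest rank of $DE$ at an interior point of differentiability, over all families. Restrict a maximizing family to a small $r$-ball $B$ about that point, along which $DE$ is injective. The projection of $E$ onto the range of $DE$ has local degree $\pm1$. Hence the current $J=E_\#[B]$ has a support point $X^*\notin E(\partial B)$.

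Let $F_\gamma$ be the flow along a short continuation $\gamma$ of the signal from $(t_0,v_0)$ to $(t,v)$. The linear homotopy between two such continuations, together with $B$, is again a family. Its endpoint map has rank at most $r$ almost everywhere, so it pushes $[B\times[0,1]]$ to zero. Lipschitz push-forward commutes with the boundary [16, 4.1.14]. Thus, in a fixed neighbourhood $U$ of $X^*$, the current $F_{\gamma\#}J$ depends only on $(t,v)$. Since $F_\gamma$ is bi-Lipschitz, so does the set

$$\Sigma(t,v)=U\cap F_\gamma(\operatorname{spt}J).$$

Fix $t$ slightly larger than $t_0$, and $X\in\Sigma(t,v_0)$ near $X^*$. Flow forward for a time $\tau$ with $\dot v=1$, then backward for a time $\tau$ with $\dot v=-1$. Near $X$ this maps $\Sigma(t,v)$ into $\Sigma(t,v+2\tau)$ and moves points by $O(\tau^2)$. Repeat this $(t-t_0)/(2\tau)$ times and let $\tau\to0$. We obtain $X\in\Sigma(t,v_0+t-t_0)$. ∎

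For continuous dynamics the following standard hypothesis suffices.

**Assumption 1.** $H$ is upper semicontinuous, with nonempty compact convex values.

**Theorem 1.** *Let Assumption 1 hold, let $K\subset\mathbb R^{n+m}$ be compact, and let $L>0$. Put $N=18(n+m)+30$. There are continuous maps $\Phi$, $\psi$ and $\iota:K\to\mathbb R^N$, with $\Phi$ bounded, such that the following holds for every $L$-Lipschitz input $y$ and every $\eta_0$ with $(\eta_0,y(0))\in K$.*

*(a) For every solution of (2) with $z(0)=\iota(\eta_0,y(0))$, the output $\eta=\psi(z)$ starts at $\eta_0$ and solves (1) as long as $(\eta,y)$ remains in $K$.*

*(b) Every solution of (1) from $\eta_0$ is such an output, as long as $(\eta,y)$ remains in $K$.*

*(c) For each $\epsilon>0$ there is $\epsilon'>0$, independent of $y$ and $\eta_0$, with this property. If $|z(0)-\iota(\eta_0,y(0))|<\epsilon'$, then at some time $t_1\le\epsilon$ the output is within $\epsilon$ of $\eta_0$, and it solves (1) from $t_1$ on as long as $(\eta,y)$ remains in $K$.*

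**Remark 2.** The discontinuity set of $H$ is arbitrary, and no stability or gain margin is required of (1). Part (c) shows that exactness does not depend on perfect initialization. The theorem is an existence result and gives no explicit modulus of continuity.

## III. Realization proof using nested filters

The proof has four parts. We attach infinitely many filters to (1) and confine them to a finite-dimensional set. The filters yield coordinates on this set whose velocity is continuous. We then construct an approximate time step on the set, and use it to make the set attracting for a continuous equation.

Write $\lceil v\rfloor=v/|v|^{1/2}$, with $\lceil0\rfloor=0$. Let $\operatorname{Sgn}v=v/|v|$, with $\operatorname{Sgn}0$ the closed unit ball. We use twice the following observation. *If the time needed to reach a closed set tends to zero with the distance from it, then no solution leaves the set.* Indeed, apply the hypothesis just after the beginning of a supposed excursion.

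Rescale and translate so that $K\subset(0,1)^{n+m}$. Multiply $H$ by a cutoff that is supported in this cube and equals one on a compact neighbourhood $K'$ of $K$. We may then regard $\eta$ and $y$ modulo 1. Put $d=1+n+m$ and $\beta=(\theta,\eta,\bar y)\in\mathbb T^d$, where $\theta$ is a clock and $\bar y$ is a copy of the input. Let

$$\dot\beta\in\mathcal C(\beta):=\{1\}\times H(\eta,\bar y)\times\{w\in\mathbb R^m:|w|\le2L\}, \tag{3}$$

and fix $\Lambda\ge1+\max|\mathcal C|$. Directions orthogonal to the $\theta$-axis are called *spatial*.

A *test* $(c,h)$ consists of a spatial unit vector and a smooth function with

$$\max_{w\in\mathcal C(\beta)}c\cdot w<h(\beta)\le\Lambda .$$

By Assumption 1, countably many inequalities $c\cdot w\le h(\beta)$ cut out the spatial part of $\mathcal C(\beta)$ for every $\beta$. Fix such tests. Complete each $c$ to an orthonormal spatial basis, and add the tests $(c',\Lambda)$ for its members. List all these tests as $(c_k,h_k)_{k\ge1}$, each infinitely often.

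### A. Infinitely many filters on a finite-dimensional set

We attach to $\beta$ a total of $2d+1$ *chains* of scalar states $x_0,x_1,\ldots\in[-4,4]$. The chain index is omitted. Let $\mathbb X$ be the compact product space of $\beta$ and all these states.

The total action of later levels on $x_j$ is denoted by $P_j$. It will satisfy $|P_j|\le M_j(\beta)$. Level 0 has the equation $\dot x_0=-x_0+P_0$, with $M_0=1$.

**Boxes.** Level 0 has the single box $\mathbb T^d$. Level $k\ge1$ of each chain has finitely many open boxes $\Delta\subset\mathbb T^d$, with pairwise disjoint closed neighbourhoods $\Delta^+$, such that:

- (B1) The level-$k$ boxes of all chains together cover $\mathbb T^d$.
- (B2) For each earlier box of the same chain, $\Delta^+$ is contained in it or is disjoint from its closure.

The *parent* of $\Delta$ is the largest level $j<k$ having a box that contains $\Delta^+$. Let $\{\chi_\Delta\}$ be a smooth partition of unity subordinate to the cover (B1). For each chain choose a smooth $\varphi:\mathbb T^d\to[0,1]$, positive exactly on its level-$k$ boxes and equal to one near the supports of their $\chi_\Delta$.

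**Equations of level $k$.** Let $\zeta$ be the even $2\mu$-periodic function with

$$\zeta(a)=\tfrac2\pi\arcsin(1-2a/\mu),\qquad 0\le a\le\mu .$$

It equals $\pm1$ at the *nodes* $\mu\mathbb Z$, where its slope is infinite. The function $\sigma=1/\zeta'$ is continuous, vanishes exactly at the nodes, and satisfies $|\sigma|\le\mu$.

Over each box, $a$ will be a function of $\beta$ and the parent state $x_j$. Put $s=x_k-\varphi^2\zeta(a)$ and

$$\dot x_k=2\varphi\dot\varphi\,\zeta(a)+\frac{\varphi^3}{\varepsilon}\,(q-c_k\cdot\dot\beta)-\kappa\lceil s\rfloor+P_k, \tag{4}$$

$$u_k\in\gamma\varphi\operatorname{Sgn}\big(s\,\sigma(a)\big). \tag{5}$$

Here $q=q_k(\beta,\,x_k/\varphi^2-2\zeta(a))$. The function $q_k(\beta,\cdot)$ equals $h_k(\beta)$ on $(-\infty,-1]$, equals $-\Lambda$ on $[1,\infty)$, and is affine in between. Outside the boxes, all terms containing $\varphi$ are zero.

The relay $u_k$ acts on the parent and enforces the constraint

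$$s=0,\qquad\text{or}\qquad \zeta(a)=\pm1\ \text{ and }\ 0\le\pm s\le2\varphi^2. \tag{6}$$

In the $(a,x_k)$-plane, this is a zigzag with a segment attached at each cusp. The new state therefore adds no dimension. Let $S_k$ be the set defined by (6) for levels $1,\dots,k$ of all chains, in the space of $\beta$ and levels $0,\dots,k$. Let $S\subset\mathbb X$ be defined by all the constraints.

**Action on the parent.** Inside a box, (6) implies $\zeta(a)=\operatorname{sat}(x_k/\varphi^2)$. Apply this to the parent level. On $S_{k-1}$ and over $\Delta^+$ it gives

$$\dot x_j=\Omega(\beta,x_j)\dot\beta+(\text{actions of levels}\ge k),$$

with a continuous row vector $\Omega$. Terms without $\dot\beta$ have been multiplied by $\dot\theta=1$. The relays of the intermediate levels vanish on $\Delta^+$ by (B2), and their remaining actions are included in $\Omega$.

Let $\tilde\Omega$ be a smooth approximation of $\Omega$, let $\beta_\Delta$ be the centre of $\Delta$, and put

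$$a=x_j-\tilde\Omega(\beta_\Delta,x_j)(\beta-\beta_\Delta),\qquad a'=\partial a/\partial x_j .$$

Take a cutoff $\chi^+$ supported in $\Delta^+$ and equal to one on $\Delta$. The box contributes to $P_j$ the term

$$\chi^+(\beta)\Big(\frac{\tilde\Omega(\beta_\Delta,x_j)}{a'}-\Omega(\beta,x_j)\Big)\dot\beta+\frac{u_k}{a'}. \tag{7}$$

By (B2), no later level acts on $x_j$ over $\Delta$. Hence, on $S_{k-1}$ and over $\Delta$,

$$\dot a=u_k. \tag{8}$$

**Choice of parameters.** The parameters of level $k$ are chosen in the following order.

1. The boxes of a chain are all products of $d$ arcs from a finite family. Different chains always use different endpoints. Remove from the circle a small neighbourhood of the earlier endpoints of each chain, with disjoint neighbourhoods for different chains. Where all coordinates of $\beta$ avoid this neighbourhood, the parent's $M_j$ has a positive lower bound. Fix $\tilde\Omega$ sufficiently close to $\Omega$. Then cut the rest of the circle into arcs so short that, on every $\Delta^+$,
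$$a'\ge\tfrac12,\qquad \Lambda\,|\tilde\Omega(\beta_\Delta,x_j)/a'-\Omega|\le2^{-k-2}M_j .$$
The cuts are small gaps, disjoint for different chains. A point of the circle is missed by at most two chains. Hence $\beta$ is missed by at most $2d$ chains, which proves (B1). Property (B2) holds because earlier endpoints are avoided.

2. Fix $\chi_\Delta$ and $\varphi$. Take $\kappa\ge5\cdot2^k+3\Lambda\max|\nabla\varphi|$. Take $\delta\in(0,\frac12]$ with $-\Lambda+2\delta\le c_k\cdot w\le h_k(\beta)-2\delta$ for all $w\in\mathcal C(\beta)$.

3. Take $\varepsilon$ with $\varepsilon\big(\kappa+\sum_\Delta\max|\nabla\chi_\Delta|\big)\le2^{-k}$, and put $M_k=\delta\varphi^3/\varepsilon$.

4. Take $\gamma>0$ with $2\gamma\le2^{-k-2}M_j$ on every $\Delta^+$, and put $\mu=\gamma\varepsilon/(3\Lambda)$.

Then (7) is at most $2^{-k-1}M_j$ in modulus, so $|P_j|\le M_j$. Moreover, $x_k\dot x_k\le0$ whenever $|x_k|\ge3$.

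Equations (3)–(5) and (7) define an upper semicontinuous inclusion on $\mathbb X$ with compact convex values. Its solutions are called *motions*. Each coordinate has bounded speed, so we can give $\mathbb X$ a weighted Euclidean metric in which the total speed is bounded. A *smooth* function on $\mathbb X$ will always depend on finitely many coordinates.

**Lemma 1.**

*(i) Every motion reaches $S$ within time 1 and stays there. The reaching time tends to zero with the initial distance from $S$.*

*(ii) Motions in $S$ satisfy $\dot p=V(p)\dot\beta$, where each row of $V$ is continuous on $S$. For smooth $g$ write $\mathsf Dg=dg\,V$, so that $\dot g=\mathsf Dg\,\dot\beta$.*

*(iii) For each listed test $(c,h)$ and each $\epsilon>0$, there are a smooth $\nu$ and a continuous $q^*$ such that, on $S$,*
$$|\nu|\le\epsilon,\qquad-\Lambda\le q^*\le h,\qquad|\mathsf D\nu-(q^*\,d\theta-c^\top)|\le\epsilon .$$

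*(iv) $S_k$ has a finite partition into Borel pieces, each contained in a smooth manifold of dimension $3d+1$. If $p\in S$ projects into a piece, then the projection of $V(p)w$ is tangent to its manifold for every $w\in\mathbb R^d$.*

*Proof.* (i) Suppose that the motion is already confined to $S_{k-1}$. While $\beta\in\Delta$ and $s\ne0$, equations (5) and (8) show that $a$ is monotone. Off the nodes it moves towards a node with $\zeta=\operatorname{sgn}s$, and it remains there after arrival. In particular $\zeta(a(t))$ is absolutely continuous. We claim that

$$\tfrac{d}{dt}|s|\le-\kappa|s|^{1/2}\quad\text{whenever (6) fails.} \tag{9}$$

Off the nodes, the relay contributes at most $-\gamma\varphi^3/\mu=-3\Lambda\varphi^3/\varepsilon$ to this derivative. That dominates the second and fourth terms of (4).

At almost every time spent at a node, $\zeta(a)$ has derivative zero. Suppose that $\zeta(a)=1$. If (6) fails, then either $s<0$ and $q=h_k$, or $s>2\varphi^2$ and $q=-\Lambda$. In both cases the second term of (4) opposes $s$ and has modulus at least $2M_k$. The case $\zeta(a)=-1$ is symmetric.

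At a time when $\varphi=0$, the term $\varphi^2\zeta(a)$ vanishes to second order, and $\dot s=-\kappa\lceil s\rfloor$. This proves (9).

Since $|s|\le5$, constraint (6) is reached within time $2^{-k}$. By (9), the reaching time is small near points with $s=0$. Near any other point of (6) we have $\varphi>0$ and $s\ne0$. There $a$ reaches its node in a short time. Afterwards any positive excess $|s|-2\varphi^2$ decreases at a rate of at least

$$M_k+\sqrt2\,\kappa\varphi-4\varphi|\dot\varphi|\ge M_k .$$

So the reaching time is small there too, and $S_k$ is invariant. Induction on $k$ and the summability of $2^{-k}$ give (i).

(ii) On $S$ and off the nodes we have $\zeta(a)=x_k/\varphi^2$. At almost every time spent at a node we have $\dot a=0$. Thus (4) and (8) give, almost everywhere,

$$u_k=\frac{\sigma(a)\varphi}{\varepsilon}\big(q-c_k\cdot\dot\beta+\delta\hat P_k\big),\qquad \hat P_k=P_k/M_k, \tag{10}$$

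with $\hat P_k=0$ outside the boxes. Substitution in (7) yields

$$\hat P_j=\sum_{k>j}\big(E_{jk}\dot\beta+G_{jk}\hat P_k\big).$$

The coefficients $E_{jk}$ and $G_{jk}$ are continuous on $S$ and bounded by $2^{-k-1}$. This system is a contraction on bounded sequences. Its Neumann series gives $\hat P_j=\Pi_j\dot\beta$, with $\Pi_j$ continuous and $|\Pi_j|\le2^{-j}$. Inserting this in the equations of the $x_j$ defines $V$.

(iii) Choose a large $k$ with $(c_k,h_k)=(c,h)$. Summing over the level-$k$ boxes of all chains, put $\nu=\varepsilon\sum\chi_\Delta x_k$ and $q^*=\sum\chi_\Delta q$. Since $\varphi=1$ near the support of $\chi_\Delta$, equation (4) shows that $\nu$ and the stated error are $O(2^{-k})$.

(iv) Partition $S_k$ according to the boxes that contain $\beta$ and, for each of them, the node or open half-period that contains $a$. If a level has no box containing $\beta$, its state and its row of $V$ vanish.

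At any other level $l\ge1$, the variable $a$ is constant or is a smooth function of $x_l/\varphi^2$. Since $a'\ge\frac12$, the parent state is a smooth function of $(\beta,x_l)$. The piece therefore lies in a smooth graph over $\beta$ and one coordinate from each chain.

Its tangent space is defined by $dx_l=0$ at levels of the first kind and by $da=\sigma(a)\,d(x_l/\varphi^2)$ at the others. The rows of $V$ satisfy these identities by (4), (7) and (10). ∎

### B. Coordinates with continuous velocity

Put $D=2(3d+1)+1$.

**Lemma 2.** *There are continuous maps $Z,f:S\to\mathbb R^D$, with $Z$ injective, such that every motion in $S$ satisfies*

$$\tfrac{d}{dt}Z(p)=f(p). \tag{11}$$

*Conversely, along every continuous curve in $S$ that satisfies (11), the pair $(\eta,\bar y)$ is Lipschitz and $\dot\eta\in H(\eta,\bar y)$.*

*Proof.* Take the uniform closure on $S$ of the pairs $(Y,\mathsf DY)$ with $Y:\mathbb X\to\mathbb R^D$ smooth. Let $\mathcal A$ be its closed subspace of pairs of the form $(Z,f\,d\theta)$. This is a Banach space, and its elements satisfy (11) along motions. We show that a generic element has the other two properties.

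*Step 1: correction.* Let $Y$ be smooth and let $(c,h)$ be a listed test. Let $b_1=c,b_2,\dots,b_{d-1}$ be a corresponding basis, and write

$$\mathsf DY=Y_0\,d\theta+\sum_iY_ib_i^\top .$$

Approximate each $Y_i$ uniformly by a smooth $\tilde Y_i$. Then apply Lemma 1(iii), with a much smaller error, to $(b_1,h)$ and to $(b_i,\Lambda)$ for $i>1$. The function $Y+\sum_i\tilde Y_i\nu_i$ is arbitrarily close to $Y$. By the product rule, its image under $\mathsf D$ is arbitrarily close to

$$(\mathsf DY\,\tilde w)\,d\theta,\qquad \tilde w=\partial_\theta+\sum_iq_i^*b_i .$$

Repeat the operation on the remaining spatial part, with geometrically decreasing errors. Each repetition changes the image under $\mathsf D$ by at most a fixed multiple of the previous error. The process therefore converges. For every $\epsilon>0$ we obtain an element of $\mathcal A$ and a continuous $\tilde w$ with

$$|Z-Y|\le\epsilon,\quad|f-\mathsf DY\,\tilde w|\le\epsilon,\quad|\tilde w|\le d\Lambda,\quad c\cdot\tilde w\le h. \tag{12}$$

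If $Y$ is close to an element of $\mathcal A$, then the spatial part of $\mathsf DY$ is small. The corrected element is then close to that element too.

*Step 2: injectivity.* Approximate a given element of $\mathcal A$ by a smooth $Y$ depending on levels up to $k$, where $k$ is as large as desired. We have $D>2(3d+1)$. Whitney's generic perturbation therefore makes $Y$ injective on $S_k$ and an immersion on each manifold of Lemma 1(iv).

The fibres of $S\to S_k$ have diameters tending to zero. By (12), the elements whose fibres all have diameter less than a given positive number are dense in $\mathcal A$. They also form an open set. Hence the injective elements form a dense $G_\delta$ set $\mathcal I$.

*Step 3: the tests.* Fix a listed test and $\epsilon_0>0$. Let $\mathcal O\subset\mathcal I$ consist of the elements for which all curves satisfying (11) obey

$$c\cdot\big(\beta(t_2)-\beta(t_1)\big)<\int_{t_1}^{t_2}h(\beta)\,dt+\epsilon_0,\qquad 0\le t_2-t_1\le1. \tag{13}$$

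Here $\beta$ is lifted to $\mathbb R^d$. The set $\mathcal O$ is open in $\mathcal I$, by the Arzelà–Ascoli theorem and the continuity of $Z^{-1}$.

To prove density, take $Y$ as in Step 2. Choose elements $Z_l\in\mathcal I$ satisfying (12) with $\epsilon\to0$. Suppose that each has a curve $p_l$ violating (13). The curves $Z_l(p_l)$ are uniformly Lipschitz, and $Y$ is injective on $S_k$. Along a subsequence, the projections of $p_l$ to $S_k$ therefore converge uniformly to a continuous curve $\bar p$, which violates (13).

The projections of $V(p_l)\tilde w_l(p_l)$ are bounded, so we may assume that they converge weakly to some $u$. Then

$$\tfrac{d}{dt}Y(\bar p)=dY(\bar p)\,u,\qquad c\cdot u_\beta\le h(\beta).$$

For each $t$, every accumulation point of the projected vectors is tangent to the manifold of the piece containing $\bar p(t)$. This follows from Lemma 1(iv), the continuity of $V$ and the compactness of $S$. Hence $u(t)$ is tangent to it for almost every $t$.

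Each piece is a countable union of Borel sets on which $Y$ is bi-Lipschitz. The time interval is therefore a countable union of Borel sets on which $\bar p$ is Lipschitz. On each of them the derivative of $\bar p$ is almost everywhere tangent and has the same image under $dY$ as $u$. It thus equals $u$.

Consequently each coordinate of $\bar p-\int u$ maps these sets to null sets. Its range is a null interval, so it is constant. Therefore $\dot{\bar p}=u$ and $c\cdot\dot\beta\le h$, a contradiction.

Baire's theorem now gives an injective element satisfying (13) for all listed tests and all $\epsilon_0>0$. The choice of the tests finishes the proof. ∎

From now on we identify $S$ with the compact set $\mathcal K=Z(S)\subset\mathbb R^D$. Thus $f$, $\eta$ and $\bar y$ are continuous functions on $\mathcal K$.

### C. A retraction and a time step

**Lemma 3.** *There is a continuous retraction $R$ of a neighbourhood of $\mathcal K$ onto $\mathcal K$. For each small $\tau>0$ there is a continuous map $\Gamma:\mathcal K\times\mathbb T^m\times[0,2\tau]\to\mathcal K$ with $\Gamma(\xi,y,0)=\xi$ and*

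$$\Gamma(\xi,y,b)=\xi+bf(\xi)+o(\tau), \tag{14}$$

$$|\bar y(\Gamma(\xi,y,b))-y|\le\big(|\bar y(\xi)-y|-2Lb\big)_++\tau^2. \tag{15}$$

*The error in (14) is uniform, and (15) holds whenever $|\bar y(\xi)-y|\le\frac15$.*

*Proof.* Treat $y$ as a constant parameter. In (3), require $\dot{\bar y}\in2L\operatorname{Sgn}(y-\bar y)$ where $|y-\bar y|<\frac14$.

Truncate the inclusion to finitely many levels, and average nearby values with a smooth partition of unity. The resulting smooth fields have continuous flows that preserve $\mathbb X$, with the omitted coordinates held fixed. As the approximation is refined, their trajectories approach the set of motions, uniformly on bounded time intervals. This is the convergence theorem for upper semicontinuous inclusions with compact convex values [17, Ch. 1].

Let $T$ be a continuous increasing bound for the reaching time in terms of the distance from $S$, with $T(0)=0$. Let $F_l(p)$ be the value of an approximate flow at time $T(\operatorname{dist}(p,S))$. The map $F_l$ fixes $S$, and its image can be placed within any prescribed distance $\epsilon_l$ of $S$.

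If $\sum T(\epsilon_l)<\infty$, the compositions $F_l\circ\dots\circ F_1$ converge uniformly to a retraction $\mathbb X\to S$. By Tietze's theorem, $Z^{-1}$ extends to a continuous map from a neighbourhood of $\mathcal K$ into $\mathbb X$. Composition gives $R$.

An exact motion in $S$ satisfies (14), by (11). It also satisfies (15) without the term $\tau^2$. Define $\Gamma$ by following a sufficiently accurate flow for time $b$ and then retracting onto $S$. ∎

### D. The continuous equation

We use a main state $\xi\in\mathbb R^D$, two registers $A,B\in\mathbb R^D$, and a scalar $\omega$. Let $e$ be the distance from $(\xi,y)$ to the graph of $\bar y$ over $\mathcal K$. Put

$$\rho=e+|\omega|+\max\{|A-\xi|,|B-\xi|\},\qquad\rho_A=e+|\omega|+|A-\xi| .$$

The aim is to reach $\rho=0$. The registers iterate $\Gamma$, with a time step that shrinks with $\rho$.

Take radii $r_0>r_1>\cdots$ and negative powers of two $\tau_1>\tau_2>\cdots$, all to be fixed below. Let $\Gamma_j$ be the map of Lemma 3 for $\tau_j$.

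A *pulse of scale $j$* is an interval of length $\ell_j\le\tau_{j+7}/2$ centred at an odd multiple of $\tau_j$. It has three consecutive phases. Let $G_{j1},G_{j2},G_{j3}\ge0$ be continuous $2\tau_j$-periodic functions supported in the respective phases, each with integral 4 over its phase.

Choose continuous gates $g_j$ with values in $[0,1]$, equal to one on $[r_{j+2},r_{j-1}]$ and zero outside $[r_{j+3},2r_{j-1}]$. Choose also a continuous partition of unity $\{w_j\}$ on $(0,r_1]$, with $w_j$ supported in $[r_{j+1}/2,2r_j]$. For small $\rho>0$ define

$$
\begin{aligned}
\dot\xi&=f(R(A))+\lceil A-\xi\rfloor,\qquad\dot\omega=\lceil e-\omega\rfloor,\\
\dot A&=\sum_jg_j(\rho)\,G_{j2}(t)\,\lceil R(B)-A\rfloor,\\
\dot B&=\sum_jg_j(\rho)\Big(G_{j1}(t)\big\lceil\Gamma_j\big(R(A),y,2\tau_jw_j(\rho_A)\big)-B\big\rfloor+G_{j3}(t)\lceil A-B\rfloor\Big).
\end{aligned}\tag{16}
$$

The sums are locally finite. During a pulse, $B$ moves towards the advanced value of $A$, then $A$ moves towards $R(B)$, and finally $B$ moves towards $A$.

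By uniform continuity of $R$ and $\bar y$, there is a class-$\mathcal K$ function $\alpha$, with $\alpha(r)\ge r$, that has the following properties for small $r$:

- A pulse with $\tau_j\le r$, acting alone and entered at any moment with $\rho\le3r$, keeps $\rho\le\alpha(r)$, whatever values its gate takes.
- If $A\in\mathcal K$ and $\rho\le r$, then $|\bar y(A)-y|\le\alpha(r)$.

The function $\alpha$ does not depend on the radii or the pulses. Take $r_0$ so small that all maps in (16) are defined, and all distances involved are below $\frac15$, when $\rho\le3r_0$. Then choose the radii with

$$\alpha(\alpha(\alpha(r_j)))\le r_{j-1}/20 .$$

**Lemma 4.** *The $\tau_j$ and $\ell_j$ can be chosen so that, for every $L$-Lipschitz input and every $k\ge6$, each solution of (16) with $\rho\le r_k$ reaches $\rho\le r_{k+1}$ within time $C\sqrt{r_{k-2}}$. The constant $C$ is independent of $k$.*

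*Proof.* Follow a solution while $r_{k+1}<\rho\le r_{k-2}$. Only the scales $k-5\le j\le k+2$ can act. Their pulses are disjoint, because their centres are distinct multiples of $\tau_{k+2}$. We take these $\tau_j$ much smaller than $r_{k+4}$.

*Step 1: the registers enter $\mathcal K$.* A whole pulse of scale $k$ begins within time $2\tau_k$. Before it there can be the remainder of a pulse of scale $k$, at most one pulse of a scale $j<k$, and pulses of scales $j>k$. The latter act only while $\rho\le2r_k$. Apart from the action of pulses, $\rho$ changes at a bounded rate.

Hence $\rho\le\alpha(\alpha(\alpha(r_k)))<r_{k-1}$ until the whole pulse ends. Its gate therefore equals one throughout. Its last two phases complete their finite-time loading and leave

$$A=B\in\mathcal K. \tag{17}$$

*Step 2: later pulses preserve (17).* Consider a later pulse, of scale $j$. If $w_j(\rho_A)=0$ throughout its first phase, the registers do not move, whatever the gate.

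Otherwise $\rho_A$ meets the support of $w_j$. By (14), $B$ moves by $O(\tau_j)$ in the first phase, so the gate stays equal to one. If $\ell_j$ is small enough, the target of $B$ is almost constant during that phase, and $B$ ends arbitrarily close to it. The other two phases then make small moves with gate one and restore (17).

We choose $\ell_j$, after all the $\tau_j$, so that the pulse performs the update

$$A\longmapsto\Gamma_j\big(A,y,2\tau_jw_j(\rho_A)\big) \tag{18}$$

with errors at most $\tau_j^2$ in both $A$ and $\bar y(A)$. The arguments in (18) are taken at the beginning of the pulse.

*Step 3: $\rho$ decreases.* Keep $k$ fixed and let $\tau_{k-5},\dots,\tau_{k+2}\to0$. Consider any sequence of solutions and inputs, starting at the end of Step 1. By (14) and (18), a subsequence converges uniformly on bounded intervals.

Pulses of scale $j$ are $2\tau_j$ apart and $\sum_jw_j=1$. The updates therefore form Riemann sums, and the limit satisfies $A=B\in\mathcal K$ and $\dot A=f(A)$. Hence

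$$\tfrac{d}{dt}|A-\xi|=-|A-\xi|^{1/2}.$$

By (15), $|\bar y(A)-y|$ decreases at a rate of at least $2L-L$ while it is positive. Also, $e\le|A-\xi|+|\bar y(A)-y|$, and $\omega$ follows $e$. In the limit we thus have

$$\rho\le5\alpha(r_{k-1})\le r_{k-2}/4,$$

and $\rho$ would vanish within a time $O(\sqrt{r_{k-2}})$.

The assertion therefore holds once these eight $\tau_j$ are below a threshold depending on $k$. Each $\tau_j$ is subject to finitely many thresholds, so all of them can be met. ∎

The gains in (16) are unbounded as $\rho\to0$. A change of variables removes this last singularity. Put

$$U=(A-\xi,\;B-\xi),\qquad v=|U|^2+\omega^2 .$$

Since $\rho\ge\sqrt{v/2}$, we have $|\dot U|\le M(v)$ for $v>0$, with a continuous nonincreasing $M\ge1$. Define

$$Q=g(v)U,\qquad g(v)=\int_0^v\frac{r}{M(r)}\,dr .$$

The map $(U,\omega)\mapsto(Q,\omega)$ is a homeomorphism between neighbourhoods of the origin, and a $C^1$ diffeomorphism off the origin. Since $gM\le v^2$ and $g'M=v$,

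$$\dot Q=g(v)\dot U+2g'(v)\,(U\cdot\dot U+\omega\dot\omega)\,U\longrightarrow0\qquad\text{as }v\to0 .$$

Set $\dot Q=0$ at $v=0$. The equations for $(\xi,Q,\omega)$ are then continuous, also at $\rho=0$.

If $v=0$ and $\rho>0$, then $e>0$ and $\dot\omega>0$, so such times are isolated. Thus every solution of the new system solves (16) while $\rho>0$. The times in Lemma 4 are summable. It follows that $\rho=0$ is reached in a time that tends to zero with the initial value of $\rho$, and is never left.

*Proof of Theorem 1.* The equations are 1-periodic in $t$. Replace $t$ by the phase of a planar harmonic oscillator, and cut off the right-hand side outside a neighbourhood of the set where $\rho=0$ and the oscillator has unit amplitude. This gives a bounded continuous $\Phi$ of order $3D+3=18(n+m)+30$.

Choose a continuous $\psi$ that equals $\eta(\xi)$ whenever $\xi\in\mathcal K$ and $(\eta(\xi),\bar y(\xi))\in K'$.

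Given $(\eta_0,y_0)$, the conditions $\beta=(0,\eta_0,y_0)$, $x_0=0$ and $s=0$ at all levels determine a point $p_0\in S$, which depends continuously on $(\eta_0,y_0)$. Let $\iota$ set $\xi=Z(p_0)$, $Q=0$ and $\omega=0$, with the oscillator on its unit circle.

When $\rho=0$ we have $\xi\in\mathcal K$, $\bar y(\xi)=y$ and $\dot\xi=f(\xi)$. Lemma 2 then shows that $\psi(z)$ solves (1). Invariance of $\rho=0$ proves (a), and the bound on the reaching time proves (c).

For (b), a solution $\eta$ of (1) gives the path $\beta=(t,\eta,y)$, which satisfies (3). The chain inclusion has a solution from $p_0$ along this path, by the same approximation as in Lemma 3. It stays in $S$ by Lemma 1. Then $\xi=Z(p)$, $Q=0$ and $\omega=0$ give a solution of (2) with output $\eta$. ∎

## IV. Application to sliding-mode observers

Theorem 1 makes no reference to a plant, so it applies to any observer of the form (1).

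**Corollary 1.** *Consider an observer (1) satisfying Assumption 1, whose estimate is a continuous function of $(\eta,y)$. Suppose that, for a family of plant trajectories and initial guesses, the inputs $y$ are $L$-Lipschitz and all solutions keep $(\eta,y)$ in one compact set. Then an observer with continuous right-hand side and continuous output map, initialized by $\iota$, produces exactly the same set of estimates. In particular, finite-time exactness and all settling-time bounds are preserved.*

*Proof.* Apply Theorem 1 with a slightly larger compact set, and compose $\psi$ with the given output map. ∎

The interconnected GSTO of [6] has the form (1) when its sign terms are read as $\operatorname{Sgn}$ and its model terms satisfy Assumption 1. Its inputs are the measured outputs, the known input and the coefficients $g_i$. Suppose that these signals are uniformly Lipschitz and, together with the observer state, uniformly bounded. Then the GSTO has a continuous counterpart with identical estimates.

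The simplest example is

$$\dot x_1=x_2,\qquad\dot x_2=\delta(t),\qquad y=x_1,$$

with $|\delta|,|x_1|,|x_2|\le1$. Applied to the differentiator of [5], Corollary 1 gives a continuous observer that is exact after a uniform finite time. By Proposition 1, no finite-dimensional observer with locally Lipschitz dynamics achieves this, even with a discontinuous output map.

The theorem also applies without inputs. For $H\equiv[-1,1]$ it gives one continuous vector field whose solutions from a single point produce exactly the 1-Lipschitz functions starting at zero, for as long as they stay in $[-1,1]$.

## V. Conclusion

On compact sets, and for inputs with a known Lipschitz bound, continuous differential equations with continuous output maps reproduce all Filippov systems exactly. The reproduction starts immediately from a designated initial state, and after a short time from nearby ones. Under these restrictions no estimation problem requires a discontinuous observer. Exact differentiation does, however, require dynamics that are not locally Lipschitz.

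Our construction does not cover merely measurable inputs or unbounded trajectories. It also leaves open whether the right-hand side can be chosen Hölder continuous.
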